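\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\def\a{{\bf a}}
\def\b{{\bf b}}
\def\g{{\bf g}}
\def\u{{\bf u}}
\def\w{{\bf w}}
\def\z{{\bf z}}
\def\0{{\bf 0}}
\def\bxi{{\bm\xi}}
\def\DM{{\mathcal D}}
\def\EB{{\mathbb E}}
\def\RB{{\mathbb R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Simple Convergence Proof for SCOPE by Splitting the Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SCOPE is a distributed stochastic method for minimizing a finite sum of losses. Its main theorem gives a linear convergence rate whenever the losses are smooth and every local objective is strongly convex. In this paper, we give a short proof of that theorem with its original constants. We split the update into a local part and a global gradient step, and square the two parts separately. Convexity then disposes of all the inner products at once. The proof also covers every step size in the range stated with the theorem, whereas the original argument needs a further restriction.
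\end{abstract}

\section{Introduction}
Training a model on $n$ instances often amounts to minimizing a finite sum $P(\w)=\frac1n\sum_{i=1}^n f_i(\w)$ over $\w\in\RB^d$. On one machine, stochastic variance reduced gradient~(SVRG) does this at a linear rate for smooth and strongly convex problems~\citep{svrg}. On a cluster, it is cheaper to let each machine take many steps on its own data before communicating, but such steps are biased. SCOPE~\citep{scope} counters the bias by pulling every local iterate towards the latest global parameter. Its authors prove linear convergence without assuming that the local datasets are similar or that the individual losses are convex.

Related analyses fall into two groups. The first concerns distributed SVRG. \citet{pscope} drop the pulling term when the data partition is good enough. \citet{cen} adapt its weight to each machine and, for convex $f_i$, bound the objective gap. The second group concerns corrected and regularized local subproblems. It includes DANE~\citep{dane}, its inexact version~\citep{aide}, and DANE+ and FedRed~\citep{fedred}. Several of these results improve on SCOPE when the local datasets are similar, but their algorithms, hypotheses or error measures differ. To our knowledge, the appendix of \citet{scope} is the only earlier proof of the bounds considered here.

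That proof expands the squared distance to the optimum and bounds the second moment of the whole search direction. It then carries the inner product through two long chains of estimates, which involve three squared distances and the values of $P$ at the local iterates. A remainder is left, and the step size is reduced until it is negative.

In this paper, we replace this computation by one application of the Cauchy--Schwarz inequality and one short convexity estimate. The search direction is never squared, and $P$ is never evaluated at a local iterate. This already gives linear convergence for small step sizes. A second application of the same inequality gives the original constants on the whole stated range of step sizes.

Several ingredients are borrowed. Subtracting the strong convexity quadratic from the objective is a standard device, developed systematically by \citet{shift}. Applying convexity of a local function at two points and then averaging over the machines is already part of the original proof, as is the passage from a one-step recursion to the theorems. FedRed views a local step as being attracted to both the local and the global iterate. Bounding the local drift by a recursion is customary in federated optimization~\citep{scaffold}. Our contribution is the splitting, and the proof built on it.

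\section{SCOPE}

\subsection{The Algorithm}
There is one Master and there are $p$ Workers. The indices $\{1,\ldots,n\}$ are partitioned into sets $\DM_1,\ldots,\DM_p$, and Worker $k$ holds $\DM_k$. The parameters are a step size $\eta>0$, a weight $c>0$ and a number $M\ge1$ of local steps. Round $t$ proceeds as follows.
\begin{itemize}
\item The Master sends $\w_t$ and the full gradient $\z=\nabla P(\w_t)$ to all Workers.
\item Worker $k$ starts at $\u_{k,0}=\w_t$. For $m=0,\ldots,M-1$, it draws $i_{k,m}$ uniformly from $\DM_k$, independently of the past, and sets
\begin{equation}\label{eq:update}
\u_{k,m+1}=\u_{k,m}-\eta\big(\nabla f_{i_{k,m}}(\u_{k,m})-\nabla f_{i_{k,m}}(\w_t)+\z+c(\u_{k,m}-\w_t)\big).
\end{equation}
\item The Master forms $\w_{t+1}$ by averaging either the last local iterates or all of them.
\end{itemize}

\subsection{Splitting the Update}
The idea of the proof is easiest to see when the optimum is at the origin and $\eta=1$. Let $\mu$ be the strong convexity constant, and let $h_i$ and $G$ be obtained from $f_i$ and $P$ by subtracting $\frac\mu2\|\cdot\|^2$. Then~\eqref{eq:update} sends a local iterate $\u$ to
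\[
\underbrace{(1-c-\mu)\u-\big(\nabla h_i(\u)-\nabla h_i(\w_t)\big)}_{\text{local part}}
\;+\;
\underbrace{c\Big(\w_t-\frac1c\nabla G(\w_t)\Big)}_{\text{global part}}.
\]
The global part is $c$ times an ordinary gradient step on $G$ with step size $1/c$. Since $G$ is $(L-\mu)$-smooth when $P$ is $L$-smooth, the condition $c\ge L-\mu$ below is the usual step-size rule of gradient descent. The progress made by this step pays for the average bias of the local parts.

\section{Convergence of SCOPE}
This section states the results, and the appendix proves them in full. We keep the setting of \citet{scope}. All sets $\DM_k$ have the same size $q$, and $F_k=\frac1q\sum_{i\in\DM_k}f_i$, so that $P=\frac1p\sum_{k=1}^pF_k$. The norm is Euclidean, and $\w^*$ is the minimizer of $P$.

\begin{assumption}[Smoothness]\label{ass:smooth}
Every $\nabla f_i$ is $L$-Lipschitz on $\RB^d$.
\end{assumption}

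\begin{assumption}[Strong Convexity]\label{ass:convex}
For some $\mu>0$, all the functions $F_k-\frac\mu2\|\cdot\|^2$ are convex.
\end{assumption}

These assumptions imply $\mu\le L$, and they allow nonconvex $f_i$. We require
\begin{equation}\label{eq:range}
c>0,\qquad c\ge L-\mu,\qquad 0<\eta<\min\Big\{\frac{2\mu}{3L^2},\frac1{2\mu+c}\Big\}.
\end{equation}
This is the range stated by \citet{scope}, with the endpoint $c=L-\mu$ added. Put
\[
\alpha=1-\eta(2\mu+c),\qquad \beta=c\eta+3L^2\eta^2,\qquad
\gamma_m=\frac1p\sum_{k=1}^p\EB\|\u_{k,m}-\w^*\|^2 .
\]
Then $\alpha,\beta>0$ and $\alpha+\beta<1$. The next three statements hold under Assumptions~\ref{ass:smooth} and~\ref{ass:convex} and condition~\eqref{eq:range}.

\begin{lemma}\label{lem:rec}
For $0\le m<M$, we have $\gamma_{m+1}\le\alpha\gamma_m+\beta\gamma_0$.
\end{lemma}

\begin{theorem}\label{thm:last}
The choice $\w_{t+1}=\frac1p\sum_{k=1}^p\u_{k,M}$ gives
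\[
\EB\|\w_{t+1}-\w^*\|^2\le\Big(\alpha^M+\frac{\beta}{1-\alpha}\Big)\EB\|\w_t-\w^*\|^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:avg}
The choice $\w_{t+1}=\frac1{pM}\sum_{k=1}^p\sum_{m=1}^M\u_{k,m}$ gives
\[
\EB\|\w_{t+1}-\w^*\|^2\le\Big(\frac1{M(1-\alpha)}+\frac{\beta}{1-\alpha}\Big)\EB\|\w_t-\w^*\|^2 .
\]
\end{theorem}

The first factor is below one once $\alpha^M<\frac{1-\alpha-\beta}{1-\alpha}$, and the second once $M>\frac1{1-\alpha-\beta}$. In either case SCOPE converges linearly.

\section{Impact of Step Size $\eta$}
The original proof of Lemma~\ref{lem:rec} ends by discarding a multiple of $\sum_k\EB\|\u_{k,m}-\w_t\|^2$, called $a_m$ there. Its coefficient has the required sign only if
\begin{equation}\label{eq:extra}
\eta\le\frac{c+\mu-L}{3(L^2+c^2)} .
\end{equation}
This does not follow from~\eqref{eq:range}. For $L=10$, $\mu=2$ and $c=9$, condition~\eqref{eq:range} allows every $\eta<1/75$, while~\eqref{eq:extra} asks for $\eta\le1/543$. As $c$ decreases to $L-\mu$, the bound in~\eqref{eq:extra} tends to zero.

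We avoid~\eqref{eq:extra} by showing, in the proof of Lemma~\ref{lem:noise}, that the local iterates stay near $\w_t$. A small example shows that any proof of Lemma~\ref{lem:rec} on the whole range needs some information about where the iterates can be. Take $n=p=1$ and $f_1(\a)=5a_1^2+a_2^2$, so that $L=10$, $\mu=2$ and $\w^*=\0$. The values $c=95$ and $\eta=1/100$ satisfy~\eqref{eq:range} and give $\alpha+\beta=0.99$. Let $\w_t=(1,0)$. If the local iterate could be $(-1,0)$, then~\eqref{eq:update} would move it to $(1,0)$, and the recursion would read $1\le0.99$. Hence a one-step computation that is valid for arbitrary local iterates, as the original one is, cannot cover~\eqref{eq:range}.

\section{Conclusion}
We have proved the convergence theorems of SCOPE by separating each update into a local part and a global gradient step. The argument is elementary, explains the threshold $L-\mu$ for $c$, and needs no condition on the step size beyond the stated one.

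\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:rec}}
Replacing $f_i$ by $\eta f_i(\cdot+\w^*)$ and $(L,\mu,c,\eta)$ by $(\eta L,\eta\mu,\eta c,1)$ translates the iterates and leaves $\alpha$, $\beta$ and $\gamma_m$ unchanged. So we may assume $\w^*=\0$ and $\eta=1$. With $\tau=c+\mu$ and $\theta=1-\tau$, condition~\eqref{eq:range} gives
\begin{equation}\label{eq:norm}
L\le\tau,\qquad 3L^2<2\mu,\qquad \mu<\theta .
\end{equation}

It suffices to argue conditionally on $\w=\w_t$. Let $k$ be a uniformly random Worker, independent of the samples, and write $\u_m=\u_{k,m}$. Then $\gamma_m=\EB\|\u_m\|^2$ and $\gamma_0=\|\w\|^2$. The convex functions $G_k=F_k-\frac\mu2\|\cdot\|^2$ have average $G=P-\frac\mu2\|\cdot\|^2$, which is minimized at $\0$ because $\nabla G(\0)=\0$. Let $\g=\nabla G(\w)=\z-\mu\w$, and define
\[
\bxi_m=\nabla f_{i_{k,m}}(\u_m)-\nabla f_{i_{k,m}}(\w)-\mu(\u_m-\w),\qquad
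e_m=\frac1\theta\,\EB\|\bxi_m\|^2 .
\]
Then $\EB[\bxi_m\mid k,\u_m]=\nabla G_k(\u_m)-\nabla G_k(\w)$, and~\eqref{eq:update} becomes
\begin{equation}\label{eq:split}
\u_{m+1}=(\theta\u_m-\bxi_m)+(c\w-\g).
\end{equation}
The two lemmas below both rest on the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\frac{\|\a+\b\|^2}{x+y}\le\frac{\|\a\|^2}{x}+\frac{\|\b\|^2}{y}\qquad(x,y>0).
\end{equation}

\begin{lemma}\label{lem:split}
$\gamma_{m+1}\le(1-\mu)(\theta\gamma_m+c\gamma_0+e_m)$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:cs} to~\eqref{eq:split} with the weights $\theta$ and $c$, whose sum is $1-\mu$:
\[
\frac{\gamma_{m+1}}{1-\mu}\le\theta\gamma_m+c\gamma_0+e_m
-2\Big(\EB[\bxi_m^T\u_m]+\g^T\w-\frac{\|\g\|^2}{2c}\Big).
\]
We show that the last bracket is nonnegative. By convexity of $G_k$,
\begin{align*}
\EB[\bxi_m^T\u_m]+\g^T\w
&=\EB\big[\nabla G_k(\u_m)^T\u_m+\nabla G_k(\w)^T(\w-\u_m)\big]\\
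&\ge\EB\big[G_k(\u_m)-G_k(\0)+G_k(\w)-G_k(\u_m)\big]=G(\w)-G(\0).
\end{align*}
Since $P$ is $L$-smooth and $L-\mu\le c$, we have $G(\w+\a)\le G(\w)+\g^T\a+\frac c2\|\a\|^2$ for all $\a$. Thus $G(\0)\le G(\w-\g/c)\le G(\w)-\|\g\|^2/(2c)$, as required.
\end{proof}

\begin{lemma}\label{lem:noise}
$e_m\le N$, where $N=2\|\z\|^2/(1-\mu)$.
\end{lemma}

\begin{proof}
Let $\delta_m=\EB\|\u_m-\w\|^2$ and $s=L^2-\mu^2$. Convexity of $G_k$ gives $\EB[\bxi_m^T(\u_m-\w)]\ge0$. Assumption~\ref{ass:smooth} gives $\EB\|\bxi_m+\mu(\u_m-\w)\|^2\le L^2\delta_m$, and therefore
\begin{equation}\label{eq:e}
\theta e_m\le s\delta_m .
\end{equation}
By~\eqref{eq:split}, $\u_{m+1}-\w=\big(\theta(\u_m-\w)-\bxi_m\big)-\z$. Apply~\eqref{eq:cs} with the weights $\theta$ and $\tau$, whose sum is $1$, and drop the same inner product:
\begin{equation}\label{eq:drift}
\delta_{m+1}\le\theta\delta_m+e_m+\|\z\|^2/\tau .
\end{equation}
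Put $K=1+\frac{1-\mu}{2\tau}$, so that $N+\|\z\|^2/\tau=KN$. The three conditions in~\eqref{eq:norm} give, in order, $s\le\tau^2-\mu^2\le2c\tau$, $\mu(1-\mu)\ge\frac32s$ and $\theta-\mu>0$. Hence
\[
\theta\tau=\mu(1-\mu)+c(\theta-\mu)\ge\frac{3s}2+\frac{s(\theta-\mu)}{2\tau}=sK,
\]
and~\eqref{eq:e} yields $Ke_m\le\tau\delta_m$. If $\tau\delta_m\le KN$, it follows that $e_m\le N$, and then~\eqref{eq:drift} gives $\tau\delta_{m+1}\le\theta KN+\tau KN=KN$. Since $\delta_0=0$, the claim holds by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
We have $\|\z\|^2=\|\nabla P(\w)-\nabla P(\0)\|^2\le L^2\gamma_0$ and $(1-\mu)\theta=\alpha+\mu\tau$. Suppose that $\gamma_m\le\gamma_0$, as is true for $m=0$. By Lemmas~\ref{lem:split} and~\ref{lem:noise},
\[
\gamma_{m+1}\le(\alpha+\mu\tau)\gamma_m+(c-\mu c+2L^2)\gamma_0
\le\alpha\gamma_m+(c+\mu^2+2L^2)\gamma_0
\le\alpha\gamma_m+\beta\gamma_0 .
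\]
Since $\alpha+\beta<1$, this also gives $\gamma_{m+1}\le\gamma_0$, and the induction continues.
\end{proof}

\paragraph{Remark.}
The induction in Lemma~\ref{lem:noise} is needed only for the exact constants and the full range~\eqref{eq:range}. If $\theta\ge\frac12$ and $\gamma_m\le\gamma_0$, then~\eqref{eq:e} and the trivial bound $\delta_m\le4\gamma_0$ give $e_m\le8s\gamma_0$. In the original units, Lemma~\ref{lem:split} and the last argument then yield the recursion with $c\eta+8L^2\eta^2$ in place of $\beta$, for $\eta<\min\{\frac{\mu}{4L^2},\frac1{2(c+\mu)}\}$. This is enough for linear convergence.

\subsection{Proof of Theorem~\ref{thm:last}}
\begin{proof}
Iterating Lemma~\ref{lem:rec} gives
\begin{equation}\label{eq:unroll}
\gamma_m\le\Big(\alpha^m+\frac{\beta}{1-\alpha}\Big)\gamma_0,\qquad\text{where }\gamma_0=\EB\|\w_t-\w^*\|^2 .
\end{equation}
The squared norm is convex, so $\EB\|\w_{t+1}-\w^*\|^2\le\gamma_M$. Now take $m=M$ in~\eqref{eq:unroll}.
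\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}
\begin{proof}
Here convexity gives $\EB\|\w_{t+1}-\w^*\|^2\le\frac1M\sum_{m=1}^M\gamma_m$. Insert~\eqref{eq:unroll} and use $\sum_{m=1}^M\alpha^m\le\frac1{1-\alpha}$.
\end{proof}

\end{document}
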